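\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\OO}{\mathfrak O}
\newcommand{\one}{\mathbf 1}

\title{Exact Collapse Criteria for Bottleneck Hierarchies\\ in Truncated Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ben-Ameur and Maddaloni attached a hierarchy of bottleneck families to every linear objective on a truncated cone $P=K\cap[0,1]^E$. They proved that its second level consists of the carriers of optimal dual multipliers whenever $K$ is upper-box-integer and $P$ has the integer decomposition property. We replace these hypotheses by a necessary and sufficient condition, valid for every polyhedral cone and at every level. Level $\ell$ consists of the optimal dual carriers for all objectives if and only if every circuit direction that leaves the unit box at a vertex of $P$ splits into $\ell$ vertices. At level two, this can happen when both earlier hypotheses fail, and even when $P$ is not integral. We also characterize the universal stabilization depth and show that the face lattice and the vertex zero sets do not determine it. For integral truncations, we give two collapse conditions that involve only four vertices at a time, classify depth one, and construct box-integer cones of arbitrarily large depth. As applications, the hierarchy collapses at level two for all balanced hypergraphs and for weighted fractional matchings in all graphs. For simplices, the level-two criterion amounts to excluding two small submatrices.
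\end{abstract}

\section{Introduction}

This paper determines when the supports of optimal dual solutions of a linear program over a truncated cone can be recognized from pairs, or from $\ell$-tuples, of primal feasible points. We look for conditions on the cone that are necessary as well as sufficient.

Fix a finite set $E$ with at least two elements and a closed convex cone $K\subseteq\R_+^E$, and put $P=K\cap[0,1]^E$. By an \emph{objective} we always mean a vector $c\in\R^E$ for which $\alpha=\max\{c^\top x:x\in P\}$ is positive. The \emph{overlap} of a tuple $z=(z^1,\dots,z^\ell)\in P^\ell$ is $\omega(z)=\bigcap_i\supp(z^i)$. The tuple \emph{violates} a set $J\subseteq E$ if
\[
\omega(z)\cap J=\emptyset
\qquad\text{and}\qquad
\sum_{i=1}^\ell c^\top z^i>(\ell-1)\alpha .
\]
The family $\B_\ell=\B_\ell(c)$ of \emph{$\ell$-bottleneck sets} consists of the sets violated by no $\ell$-tuple, and $\B_\infty=\bigcap_\ell\B_\ell$. With $K^*$ the dual cone of $K$, the family of \emph{optimal dual carriers} is
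\[
\OO=\OO(c)=\{J\subseteq E:\exists u\ge0,\ \supp(u)\subseteq J,\ u-c\in K^*,\ \one^\top u=\alpha\}.
\]
We write $\equiv$ for an equality of families that holds for every objective. The \emph{universal stabilization depth} $s(P)$ is the least $q\ge1$ such that $\B_q\equiv\B_\infty$.

These notions are due to Ben-Ameur and Maddaloni \cite{BM}. They showed that $\B_1\supseteq\B_2\supseteq\dots\supseteq\B_{|E|-1}=\B_\infty$. For polyhedral cones they proved that $\OO\subseteq\B_\infty$, and they bounded $s(P)$ by the breadth of the semilattice generated by the zero sets of the nonzero vertices. Their level-two collapse theorem \cite[Theorem~4.2]{BM} gives $\B_2=\B_\infty=\OO$ for rational objectives on a rational polyhedral cone, under two hypotheses. The first is that $K$ is \emph{upper-box-integer}: $K\cap[0,b]$ is integral for all integral $b\ge0$. The second is that $P$ has the \emph{integer decomposition property} (IDP): for every $k\ge1$, each integer point of $kP$ is a sum of $k$ integer points of $P$. They ask when $\B_2=\B_\infty$ comes together with $\B_\infty=\OO$. They also ask for a refinement of the breadth, possibly involving the faces of $P$, that determines $s(P)$.

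Our main result, Theorem~\ref{thm:main}, turns the collapse theorem into an equivalence and extends it to all levels. For polyhedral $K$, we have $\B_\ell\equiv\OO$ exactly when each circuit direction $d$ that leaves the unit box at a vertex $v$ is a positive multiple of
\[
z^1+\dots+z^\ell-(\ell-1)v,
\]
where the $z^i$ are vertices that overlap only in the coordinates through which $d$ leaves the box. No integrality or rationality is assumed. The cases $\ell=2$ and $\ell=|E|-1$ answer the first question in its objective-independent form. For the second question, we characterize $s(P)$ by conic membership conditions. We then exhibit two truncations with the same face lattice and the same zero sets whose depths are $1$ and $|E|-1$.

Our second group of results concerns integral truncations. Two conditions on quadruples of vertices imply $\B_2\equiv\OO$ and $\B_2\equiv\B_\infty$, respectively. The latter condition holds for every balanced hypergraph, whereas the collapse was obtained in \cite{BM} for interval hypergraphs. Although neither hypothesis of \cite{BM} is necessary, the IDP cannot simply be deleted, even if level two is replaced by a higher fixed level: we construct box-integer cones of depth $\Omega(\sqrt{|E|})$.

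Several of our tools are borrowed. Circuit directions and sign-compatible decompositions go back to Rockafellar \cite{Rock69} and Graver \cite{Graver}. The first four-vertex condition adapts the midpoint characterization of integral convexity \cite{FT,MMTT}. The second is proved by pairwise rebalancing, as in the colouring theorems of Berge \cite{Berge72} and de Werra \cite{deWerra}. Lancini and Pisanu \cite{LP} recently used such rebalancing for cones in which every integer point can be halved equitably. Their cones are all box-integer, which we do not assume. Box-integer cones are studied in \cite{CGR}, and the building blocks of our deep examples are cones over the te-laces of Chervet, Grappe and Vall\'ee \cite{CGV}.

Section~2 compares levels for arbitrary closed convex cones. Section~3 proves the exact criterion and discusses face lattices. Section~4 treats integral truncations, Section~5 contains the applications, and Section~6 lists some remaining questions.

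\section{General conic case: exchange cones}

Let $X$ be the set of extreme points of $P$; note that $0\in X$. Every member of a violating tuple has positive value, since the other members contribute at most $(\ell-1)\alpha$. Moreover, $\{x\in P:\supp(x)\subseteq\supp(z^i)\}$ is a compact face of $P$. Hence $z^i$ can be replaced by an extreme point without enlarging its support or lowering its value. As in \cite{BM}, \emph{violating tuples may therefore be taken in $X\setminus\{0\}$}.

For $v\in X\setminus\{0\}$ and $z\in X^\ell$, put
\[
T(v)=\{e\in E:v_e=1\},\qquad K_v=K+\R v,\qquad
\Delta_v(z)=\sum_{i=1}^\ell z^i-(\ell-1)v .
\]
A vector $d$ lies in $K_v$ if and only if $v+\varepsilon d\in K$ for all small $\varepsilon>0$.

For $S\subseteq E$, the \emph{exchange cone} $C_\ell(v,S)$ is the closed convex cone generated by the vectors
\begin{equation}\label{eq:gen}
x-v\quad(x\in X),\qquad\qquad \Delta_v(z)\quad(z\in X^\ell,\ \omega(z)\subseteq S).
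\end{equation}
Let $C_*(v,S)$ be the closure of $\{d\in K_v:d_e\le0\text{ for all }e\in T(v)\setminus S\}$. Appending $v$ to a tuple does not change $\Delta_v$ and does not enlarge the overlap. Also, $\Delta_v(z)_e\le0$ for $e\in T(v)\setminus\omega(z)$. Consequently,
\begin{equation}\label{eq:chain}
C_1(v,S)\subseteq C_2(v,S)\subseteq\dots\subseteq C_*(v,S).
\end{equation}
It is convenient to write $\B_*=\OO$ and $K^J=\{x\in K:x_e\le1\text{ for all }e\in J\}$.

\begin{lemma}\label{lem:polar}
Let $c$ be an objective, let $J\subseteq E$, and let $v\in X\setminus\{0\}$.
\begin{enumerate}
\item[(i)] $J\in\OO$ if and only if $c^\top x\le\alpha$ for all $x\in K^J$.
\item[(ii)] Let $\ell$ be a positive integer or $*$. Then $c$ is nonpositive on $C_\ell(v,E\setminus J)$ if and only if $v$ is optimal and $J\in\B_\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $u$ witnesses $J\in\OO$, then $c^\top x\le u^\top x\le\alpha$ on $K^J$. Conversely, suppose that $c^\top x\le\alpha$ on $K^J$. Small points in the relative interior of $K$ satisfy the upper bounds strictly. The Lagrange multiplier theorem \cite[Theorem~28.2]{Rock70} therefore gives $u\ge0$, supported in $J$, with $c^\top x+u^\top(\one-x)\le\alpha$ for all $x\in K$. Since $K$ is a cone, $u-c\in K^*$ and $\one^\top u\le\alpha$. Weak duality gives $\one^\top u=\alpha$.

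(ii) Let $\ell$ be an integer. Nonpositivity on the first group of vectors in \eqref{eq:gen} means that $v$ is optimal. Given this, nonpositivity on the second group means that no tuple in $X^\ell$ violates $J$. For $\ell=*$, observe that $C_*(v,E\setminus J)$ is the closure of $\cone(K^J-v)$. Thus $c$ is nonpositive on it exactly when $v$ maximizes $c$ over $K^J$. As $v\in P\subseteq K^J$, the claim follows from (i).
\end{proof}

In particular, \eqref{eq:chain} gives $\OO\subseteq\B_\infty$ for every closed convex cone.

\begin{theorem}[Comparison of levels]\label{thm:compare}
Let $v\in X\setminus\{0\}$, let $q\ge1$, and let $\ell$ be $*$ or an integer with $\ell\ge q$. Then $\B_q(c)=\B_\ell(c)$ for all objectives $c$ maximized at $v$ if and only if $C_q(v,S)=C_\ell(v,S)$ for all $S\subseteq E$.
\end{theorem}

\begin{proof}
Sufficiency follows from Lemma~\ref{lem:polar}. For necessity, suppose that $d\in C_\ell(v,S)\setminus C_q(v,S)$. By separation, some $c\in\R^E$ is nonpositive on $C_q(v,S)$ and satisfies $c^\top d>0$. Then $v$ maximizes $c$ over $P$, so $c^\top v\ge0$. If $c^\top v=0$, then $c$ is nonpositive on $P$, hence on $K$, and hence on the closure of $K_v$. This closure contains $d$, a contradiction. Thus $c$ is an objective, and Lemma~\ref{lem:polar} gives $E\setminus S\in\B_q(c)\setminus\B_\ell(c)$.
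\end{proof}

\begin{corollary}[Exact universal depth]\label{cor:depth}
The depth $s(P)$ is the least $q\ge1$ such that $\Delta_v(z)\in C_q(v,\omega(z))$ for all $v\in X\setminus\{0\}$ and all $z\in X^{|E|-1}$.
\end{corollary}

\begin{proof}
Every objective is maximized at a nonzero extreme point, and $\B_\infty=\B_{|E|-1}$ by \cite[Theorem~2.7]{BM}. Apply Theorem~\ref{thm:compare} with $\ell=|E|-1$, noting that $C_q(v,S)$ grows with $S$.
\end{proof}

When $K$ is polyhedral, this expresses $s(P)$ through finitely many linear feasibility problems in which no objective appears.

\section{Polyhedral cones: blocked circuits and face lattices}

In this section $K$ is polyhedral, but not necessarily rational. Then $X$ is finite, and the closures in the definitions of $C_\ell$ and $C_*$ are superfluous.

\subsection{The exact collapse criterion}

Let $v$ be a nonzero vertex of $P$. For $A\subseteq T(v)$, put
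\[
K_{v,A}=\{d\in K_v: d_e\ge0\text{ for }e\in A,\ d_e\le0\text{ for }e\in T(v)\setminus A\}.
\]
These polyhedral cones cover $K_v$. They are pointed: if $\pm d\in K_{v,A}$, then $d$ vanishes on $T(v)$, so $v\pm\varepsilon d\in P$ for small $\varepsilon>0$, and $d=0$.

\begin{definition}[Blocked circuits and splittings]
A \emph{circuit at $v$} is a vector $d$ generating an extreme ray of some $K_{v,A}$. Its \emph{excess} is $S(d)=\{e\in T(v):d_e>0\}$, and $d$ is \emph{blocked} if $S(d)\ne\emptyset$. A blocked circuit is \emph{$\ell$-splittable} if
\[
d=\lambda\,\Delta_v(z)\qquad\text{for some }\lambda>0\text{ and some }z\in X^\ell\text{ with }\omega(z)\subseteq S(d).
\]
\end{definition}

\begin{theorem}[Exact collapse criterion]\label{thm:main}
Let $K\subseteq\R_+^E$ be a polyhedral cone, let $v$ be a nonzero vertex of $P$, and let $\ell\ge1$. The following are equivalent.
\begin{enumerate}
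\item[(i)] $\B_\ell(c)=\B_{\ell+1}(c)=\dots=\B_\infty(c)=\OO(c)$ for every objective $c$ maximized at $v$.
\item[(ii)] Every blocked circuit at $v$ is $\ell$-splittable.
\end{enumerate}
Consequently, $\B_\ell\equiv\OO$ if and only if all blocked circuits at all nonzero vertices are $\ell$-splittable, and $\B_\infty\equiv\OO$ if and only if they are all $(|E|-1)$-splittable.
\end{theorem}

\begin{proof}
Assume (ii), let $c$ be maximized at $v$, and let $J\notin\OO$. By Lemma~\ref{lem:polar}, there is $d^0\in C_*(v,E\setminus J)$ with $c^\top d^0>0$. Put $A=\{e\in T(v):d^0_e>0\}$. Then $A\cap J=\emptyset$ and $d^0\in K_{v,A}$. This cone is generated by its extreme rays, so it contains a circuit $d$ with $c^\top d>0$, and $S(d)\subseteq A$. If $S(d)$ were empty, then $v+\varepsilon d$ would be a point of $P$ better than $v$ for small $\varepsilon>0$. Hence $d$ is blocked, and $d=\lambda\Delta_v(z)$ with $\lambda>0$, $z\in X^\ell$ and $\omega(z)\subseteq A$. The inequality $c^\top\Delta_v(z)>0$ shows that $z$ violates $J$. Thus $\B_\ell\subseteq\OO$. Since $\OO\subseteq\B_\infty\subseteq\B_\ell$, this proves (i).

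Assume (i), and let $d$ be a blocked circuit, extreme in $K_{v,A}$. Put $S=S(d)$ and $R=\{e\in T(v):d_e=0\}$. Then $d\in C_*(v,S)$, and $C_*(v,S)=C_\ell(v,S)$ by Theorem~\ref{thm:compare}. Write $d=\sum_k\lambda_kg^k$, where $\lambda_k>0$ and each $g^k$ is one of the vectors in \eqref{eq:gen}.

All the $g^k$ are nonpositive on $R\subseteq T(v)\setminus S$, and $d$ vanishes on $R$. Hence every $g^k$ vanishes on $R$. For small $\varepsilon>0$, the vectors $d\pm\varepsilon g^k$ therefore have the same signs as $d$ on $T(v)$. They are also nonnegative combinations of the vectors \eqref{eq:gen}, so they belong to $K_v$, and thus to $K_{v,A}$. Extremality of $d$ gives $g^k\in\R d$ for every $k$.

At least one $g^k$ is a positive multiple of $d$. It has a positive entry in $T(v)$, so it is not of the form $x-v$ with $x\in X$. It is therefore $\Delta_v(z)$ for some $z\in X^\ell$ with $\omega(z)\subseteq S$. This proves (ii).

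The last assertions follow by letting $v$ vary and using $\B_\infty=\B_{|E|-1}$.
\end{proof}

For a given objective, it thus suffices to verify the splitting condition at one optimal vertex. The criterion also shows that faces of large dimension are irrelevant.

\begin{corollary}[Reduction to small faces]\label{cor:faces}
Suppose that $|T(v)|\le k$ for every nonzero vertex $v$ of $P$. If $\B_\ell\equiv\OO$ holds for every face of $K$ of dimension at most $k$, then it holds for $K$.
\end{corollary}

\begin{proof}
Let $d$ be a blocked circuit at $v$, extreme in $K_{v,A}$, and define $R$ as above. Let $G$ be the face of $K$ whose relative interior contains $v+\varepsilon d$ for all small $\varepsilon>0$. If $g$ lies in the linear span of $G$ and vanishes on $R$, then $d\pm\delta g\in K_{v,A}$ for small $\delta>0$, so $g\in\R d$. Hence $\dim G\le|R|+1\le|T(v)|\le k$.

The truncation of $G$ is a face of $P$ containing $v$, and $d\in G_{v,A}\subseteq K_{v,A}$. Thus $d$ is a blocked circuit for $G$. By Theorem~\ref{thm:main}, it is $\ell$-splittable in $G$, and hence in $K$. A second application of the theorem finishes the proof.
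\end{proof}

\subsection{The face lattice does not determine the depth}

Corollary~\ref{cor:depth} uses the coordinates of the vertices, and not only their incidences. This cannot be avoided.

\begin{proposition}\label{prop:lattice}
For every $n\ge2$ there are rational truncations $P_0,P_1\subseteq\R^{n+1}$ with $s(P_0)=1$ and $s(P_1)=n=|E|-1$, and an isomorphism of their face lattices that preserves the zero set and the set $T(v)$ of every nonzero vertex $v$.
\end{proposition}

\begin{proof}
Let $E=\{0\}\cup[n]$. For $\gamma\in\{0,1\}$, let $K_\gamma$ be generated by the vectors
\[
r^A=\Bigl(1,\ \frac{\chi_{[n]\setminus A}}{2+\gamma(n-|A|)}\Bigr),\qquad A\subseteq[n].
\]
This cone is the image of the cone over $\{1\}\times[0,1]^n$ under the invertible map $(x_0,y)\mapsto(2x_0+\gamma\one^\top y,\,y)$. Its points satisfy $y_j\le x_0/2$. Its truncation $P_\gamma$ is therefore the pyramid with apex $0$ over a combinatorial cube with vertices $r^A$. For both values of $\gamma$, the zero set of $r^A$ is $A$ and $T(r^A)=\{0\}$. This gives the isomorphism.

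For $\gamma=0$ we have $r^A+r^B=r^{A\cup B}+r^{A\cap B}$. Hence $r^{A_1}+\dots+r^{A_\ell}$ is the sum of $r^{A_1\cup\dots\cup A_\ell}$ and $\ell-1$ further vertices. If the tuple violates $J$, then $r^{A_1\cup\dots\cup A_\ell}$ has positive value and vanishes on $J$. Thus $s(P_0)=1$.

For $\gamma=1$, take $c=(a,\one)$ and put $\varphi(k)=k/(2+k)$. If $a+\varphi(n)>0$, then $\alpha=a+\varphi(n)$, and
\[
\alpha-c^\top r^A=\delta(|A|),\qquad\text{where }\delta(k)=\varphi(n)-\varphi(n-k).
\]
A tuple $(r^{A_i})_i$ violates $[n]$ exactly when the sets $A_i$ cover $[n]$ and $\sum_i\delta(|A_i|)<\alpha$. The function $\delta$ is strictly convex, with $\delta(0)=0<\delta(1)$. So $\delta(k)\ge k\delta(1)$, strictly for $k\ge2$. The minimum $\mu$ of $\sum_i\delta(|A_i|)$ over the covers by $n-1$ sets therefore exceeds $n\delta(1)$. Choose $a$ so that $\alpha=\mu$. Then $[n]\in\B_{n-1}$, while the cover by singletons shows that $[n]\notin\B_n$. Hence $s(P_1)=n$.
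\end{proof}

\section{Integral truncations}

In this section $P$ is an integral polytope, so that $X=P\cap\{0,1\}^E$. If $p=w+w'$ with $w,w'\in X$, then $\omega(w,w')=\{e:p_e=2\}$. Theorem~\ref{thm:main} now takes the following form.

\begin{corollary}[Exact level-two collapse]\label{cor:integral}
If $P$ is integral, then $\B_2\equiv\OO$ if and only if every blocked circuit at every nonzero vertex $v$ has a positive multiple $d\in\{0,\pm1\}^E$ with $v+d\in X+X$.
\end{corollary}

\begin{proof}
If $d=w+w'-v$ and $\omega(w,w')\subseteq S(d)\subseteq\supp(v)$, then $d\in\{0,\pm1\}^E$. Conversely, if $d\in\{0,\pm1\}^E$ and $v+d=w+w'$, then $\omega(w,w')=\{e:v_e=d_e=1\}=S(d)$.
\end{proof}

\subsection{Four-vertex conditions}

Let $x$ be a sum of four members of $X$, with repetitions allowed. A \emph{half} of $x$ is a vector $p\in X+X$ such that $|2p_e-x_e|\le1$ for all $e\in E$.

\begin{theorem}[Four-vertex conditions]\label{thm:four}
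Let $P$ be integral.
\begin{enumerate}
\item[(a)] Suppose that, for every sum $x$ of four vertices, $x/2$ is a convex combination of halves of $x$. Then $\B_2\equiv\OO$.
\item[(b)] Suppose that every sum $x$ of four vertices with empty overlap is a sum of two halves of $x$. Then $\B_2\equiv\B_\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We claim that
\begin{equation}\label{eq:claim}
y\in\conv\{p\in X+X: p_e\le1\text{ whenever }y_e\le1\}\qquad\text{for all }y\in2P.
\end{equation}
Since $2P=\conv(X+X)$, we may choose a convex representation $y=\sum_{p\in X+X}\lambda_pp$ that minimizes $\sum_p\lambda_p\|p\|^2$. Suppose that two vectors $p,p'$ of positive weight satisfy $p_e=2$ and $p'_e=0$. Put $x=p+p'$, and write $x/2=\sum_h\mu_hh$ as a convex combination of halves of $x$.

Consider a coordinate $f$. If $x_f$ is even, then $h_f=x_f/2$ for every half $h$. If $x_f$ is odd, then $h_f$ takes the two values $p_f$ and $p'_f$, each with total weight $1/2$. In both cases $2\sum_h\mu_hh_f^2\le p_f^2+(p'_f)^2$, and the inequality is strict for $f=e$. Replacing $\varepsilon(p+p')$ by $2\varepsilon\sum_h\mu_hh$, for small $\varepsilon>0$, contradicts minimality. So if one vector of positive weight has $e$-coordinate $2$, then all of them have $e$-coordinate at least $1$, and $y_e>1$. This proves \eqref{eq:claim}.

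Now let $J\notin\OO$. By Lemma~\ref{lem:polar}(i), some $y\in K^J$ has $c^\top y>\alpha$. Moving $y$ towards an optimal vertex, we may assume that $y\in2P$. By \eqref{eq:claim}, some $p\in X+X$ has $c^\top p>\alpha$ and $p_e\le1$ for all $e\in J$. Hence $J\notin\B_2$.

(b) Let $z\in X^\ell$ violate $J$, where $\ell\ge3$. Consider the representations
\[
z^1+\dots+z^\ell=p^1+\dots+p^{\ell-1},\qquad p^i\in X+X,
\]
in which, for each $e$, at most one of the numbers $p^i_e$ equals $2$. One such representation is given by $p^1=z^1+z^\ell$ and $p^i=z^i+0$ for $2\le i<\ell$. Choose one with as few entries equal to $2$ as possible.

Suppose that $p^i_e=2$ and $p^j_e=0$. All entries of $x=p^i+p^j$ are at most $3$, so $x$ is a sum of four vertices with empty overlap. Replace $p^i$ and $p^j$ by two halves of $x$ with sum $x$. The new vectors have an entry $2$ only where $x$ equals $3$. In such a coordinate, exactly one of the two vectors has an entry $2$, both before and after the replacement. The new representation is thus admissible, and it has lost the entry $2$ at $e$. This is a contradiction.

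Therefore $p^i_e=2$ implies $\sum_jp^j_e\ge\ell$, that is, $e\in\omega(z)$. So all the $p^i$ are at most $1$ on $J$. Their total value exceeds $(\ell-1)\alpha$, and hence one of them has value greater than $\alpha$. Thus $J\notin\B_2$.
\end{proof}

Recall that $K$ is \emph{box-integer} if its intersection with every box $[p,q]$ with integral bounds is integral.

\begin{remark}\label{rem:BM}
Part (a) already contains \cite[Theorem~4.2]{BM}. First, upper-box-integrality is equivalent to box-integrality. Indeed, let $y$ be a vertex of $K\cap[p,q]$. If $y\pm\delta\in K\cap[0,\lceil y\rceil]$, then $\delta$ vanishes wherever $y$ is integral, so $y\pm\varepsilon\delta\in K\cap[p,q]$ for small $\varepsilon>0$, and $\delta=0$. Thus $y$ is a vertex of $K\cap[0,\lceil y\rceil]$. Under the hypotheses of \cite{BM}, the vertices of $K\cap[\lfloor x/2\rfloor,\lceil x/2\rceil]\subseteq2P$ are therefore integral, and by the IDP they are halves of $x$.
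\end{remark}

\subsection{Depth one}

Here we identify the members of $X$ with their supports.

\begin{theorem}[Level-one collapse]\label{thm:one}
An integral truncation has $s(P)=1$ if and only if $X$ is closed under union and intersection.
\end{theorem}

\begin{proof}
Suppose that $X$ is closed under both operations. Repeated use of $\chi_A+\chi_B=\chi_{A\cap B}+\chi_{A\cup B}$ writes the sum of a tuple $z\in X^\ell$ as the vertex $\chi_{\omega(z)}$ plus $\ell-1$ further vertices. If $z$ violates $J$, then so does $\chi_{\omega(z)}$ alone. Hence $s(P)=1$.

Conversely, let $s(P)=1$ and $A,B\in X$. Put $S=A\cap B$, $U=A\cup B$ and $L=\{y\in K:\supp(y)\subseteq S\}$. We first show that $\chi_A+\chi_B\in P+L$. Otherwise, since $P+L$ is closed and convex, some $c$ is nonpositive on $L$ and satisfies $c^\top(\chi_A+\chi_B)>\max_{x\in P}c^\top x\ge0$. This $c$ is an objective with $E\setminus S\in\B_1\setminus\B_2$, a contradiction.

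We prove that $S,U\in X$ by lexicographic induction on $(|U|,|S|)$. We may assume that $A\ne B$, so that $|S|<|U|$. Write $\chi_A+\chi_B=x+y$ with $x\in P$ and $y\in L$. The vector $y$ is at least $1$ on $S$ and is a nonnegative combination of vertices. Thus $S$ is a union of members of $X$. All partial unions have fewer than $|U|$ elements, so $S\in X$ by induction.

Next, $x$ equals $1$ on $U\setminus S$ and $0$ outside $U$. Any vertex $Y$ occurring in a convex representation of $x$ thus satisfies $U\setminus S\subseteq Y\subseteq U$. If $Y=U$, we are done. Otherwise $Y\cup S=U$ and $|Y\cap S|<|S|$, and induction applied to $Y$ and $S$ gives $U\in X$.
\end{proof}

In particular, the hierarchy of the maximum-weight closure problem, which was shown in \cite{BM} to collapse at level two, collapses already at level one.

\subsection{Box-integer cones of unbounded depth}

The IDP alone does not bound the depth. The simplices $\conv\{0,\one-e_1,\dots,\one-e_m\}\subseteq\R^{\{0\}\cup[m]}$ of \cite[Corollary~3.6]{BM} have depth $m$, and they have the IDP because the coefficient of $\one-e_j$ in a point $x$ of the cone is $x_0-x_j$. We now show that box-integrality alone does not bound the depth either.

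We use two standard facts \cite[Chapter~19]{Schrijver}. A $0$-$1$ matrix whose ones are consecutive in every row, or in every column, is totally unimodular (TU). A TU system with integral right-hand side and integral bounds defines an integral polyhedron.

\begin{lemma}\label{lem:glue}
Let $K_i\subseteq\R_+^{E_i}$, $i=1,2$, be box-integer polyhedral cones with $E_1\cap E_2=\{e\}$. Then $\{x\in\R^{E_1\cup E_2}:x|_{E_1}\in K_1,\ x|_{E_2}\in K_2\}$ is box-integer.
\end{lemma}

\begin{proof}
Let $x$ be a vertex of the intersection of this cone with an integral box. Let $Q_i$ be the intersection of $K_i$ with the projection of the box, and put $x^i=x|_{E_i}$. Then $x^i$ is a vertex of the slice $\{y\in Q_i:y_e=x_e\}$.

Suppose that neither $x^i$ is a vertex of $Q_i$. There are then vectors $\delta^i\ne0$ with $x^i\pm\delta^i\in Q_i$, and necessarily $\delta^i_e\ne0$. After shrinking them and changing a sign if needed, they agree at $e$. This contradicts the extremality of $x$. So some $x^i$ is a vertex of $Q_i$, and $x_e$ is an integer. Each slice is now the intersection of $K_i$ with an integral box, so both $x^i$ are integral.
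\end{proof}

For $r\ge1$, let $\Lambda_r$ be the cone of all vectors $(\sigma,\kappa,h_1,\dots,h_{2r})$ of the form
\[
\sigma=\sum_{i=0}^{2r+1}g_i,\qquad \kappa=\sigma-g_1-g_{2r+1},\qquad h_i=g_i+g_{i+1},
\]
where $g_0,\dots,g_{2r+1}\ge0$. The next lemma is an instance of the theory of te-laces \cite{CGV}; we give a direct proof.

\begin{lemma}\label{lem:lace}
The cone $\Lambda_r$ is box-integer. If an integer point of $\Lambda_r$ has $\sigma-\kappa+\sum_ih_i$ odd, then $\sigma\ge r+1$.
\end{lemma}

\begin{proof}
The numbers $h_1,\dots,h_{2r},\sigma-\kappa$ are the sums of consecutive terms around the odd cycle $g_1,\dots,g_{2r+1}$. Each of $2g_1,\dots,2g_{2r+1}$ is an alternating sum of these numbers, and $\sigma$ then determines $g_0$. So the map $g\mapsto(\sigma,\kappa,h)$ is invertible. Moreover, at an integer point, either all of $g_0,\dots,g_{2r+1}$ are integers or all lie in $\frac12+\mathbb Z$. Since $\sigma-\kappa+\sum_ih_i=2(g_1+\dots+g_{2r+1})$, an odd value forces the second case. Then $\sigma\ge(2r+2)/2=r+1$.

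Consider a vertex of the intersection of $\Lambda_r$ with an integral box. If all $g_i$ are positive, the point is interior to $\Lambda_r$, so it is a vertex of the box. Otherwise $g_i=0$ for some $i$. List the remaining variables as $g_1,\dots,g_{2r+1}$, with $g_0$ in the place of $g_i$ if $i\ne0$. Each of $\sigma,\kappa,h_1,\dots,h_{2r}$ is then a sum of consecutive variables. Thus $g$ is a vertex of a TU system with integral bounds, and is integral.
\end{proof}

\begin{theorem}[Unbounded depth under box-integrality]\label{thm:deep}
For every $m\ge2$ there is a box-integer rational polyhedral cone $K\subseteq\R_+^E$ with $|E|=2m^2+m-1$ and $s(P)\ge m$.
\end{theorem}

\begin{proof}
The coordinates are $t,a_1,\dots,a_m$ together with, for each $r\in[m-1]$,
\[
t_r,\qquad k_r,\qquad b_{r,1},\dots,b_{r,r},\qquad f_{r,1},\dots,f_{r,r},\qquad h_{r,1},\dots,h_{r,2r}.
\]
Let $K$ consist of the nonnegative vectors for which there are $\sigma_r,\kappa_r\ge0$, $r\in[m-1]$, such that
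\begin{align}
\sigma_r&=t+a_1+\dots+a_r-k_r,\label{eq:I}\\
t_r+b_{r,1}+\dots+b_{r,r}&=t+a_1+\dots+a_{r+1}-k_r,\label{eq:II}\\
\kappa_r&=f_{r,1}+\dots+f_{r,r},\label{eq:III}
\end{align}
and $(\sigma_r,\kappa_r,h_{r,1},\dots,h_{r,2r})\in\Lambda_r$.

We first check that $K$ is box-integer. List the equations \eqref{eq:I} and \eqref{eq:II} alternately, for $r=1,2,\dots$. Every variable then occurs in consecutive equations, always with the same sign. This system is therefore TU, and its nonnegative solutions form a box-integer cone. For each $r$, attach $\Lambda_r$ along the coordinate $\sigma_r$, and then attach the cone of nonnegative solutions of \eqref{eq:III} along $\kappa_r$. By Lemma~\ref{lem:glue}, the resulting cone $\widehat K$ is box-integer. The $\sigma_r$ and $\kappa_r$ are linear functions of the other coordinates. So the intersection of $K$ with an integral box is the projection of the intersection of $\widehat K$ with an integral box, and is integral.

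Let $J=E\setminus\{t,t_1,\dots,t_{m-1}\}$ and $c=\chi_{J\cup\{t\}}$. For $j\in[m]$, let $z^j$ be the $0$-$1$ vector that vanishes exactly at the following coordinates: $a_j$; the coordinate $k_{j-1}$, if $j\ge2$; and $b_{r,j},f_{r,j},h_{r,2j-1},h_{r,2j}$ for all $r\ge j$. With $D_r=\{2,4,\dots,2r\}$, the next table verifies the constraints of index $r$ and shows that $z^j\in K$.
\[
\begin{array}{c|c|c|c|c}
 &\sigma_r&\kappa_r&\text{each side of \eqref{eq:II}}&g\\ \hline
j\le r& r-1&r-1&r&\chi_{D_r\setminus\{2j\}}\\
j=r+1& r+1&r&r+1&\frac12\one\\
j>r+1& r&r&r+1&\chi_{D_r}
\end{array}
\]
The values in the last row also show that $\one\in K$, so $\alpha=|J|+1$. Every coordinate in $J$ vanishes in exactly one $z^j$. The total value of the $z^j$ is thus $(m-1)|J|+m=(m-1)\alpha+1$, and $J\notin\B_m$.

Now let any tuple of $\ell$ vertices violate $J$. Its total value is an integer, and so is at least $(\ell-1)|J|+\ell$. Hence every coordinate in $J$ sums to exactly $\ell-1$ over the tuple, and $t$ sums to $\ell$. Fix $r\in[m-1]$. By \eqref{eq:I} and \eqref{eq:III}, the sums of $\sigma_r$ and $\kappa_r$ over the tuple are $r(\ell-1)+1$ and $r(\ell-1)$. The sum of $\sigma_r-\kappa_r+\sum_ih_{r,i}$ is therefore the odd number $2r(\ell-1)+1$.

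By Lemma~\ref{lem:lace}, some member of the tuple has $\sigma_r\ge r+1$. For this member, \eqref{eq:I} forces $t=a_1=\dots=a_r=1$ and $k_r=0$. The left side of \eqref{eq:II} is at most $r+1$, so $a_{r+1}=0$. In addition, some member of the tuple has $a_1=0$. Thus, for every $j\in[m]$, there is a member in which the first zero of $(a_1,\dots,a_m)$ is in position $j$. It follows that $\ell\ge m$. Hence $J\in\B_{m-1}\setminus\B_m$.
\end{proof}

\section{Combinatorial applications}

We now apply the results to three classes of cones on which the hypotheses of \cite[Theorem~4.2]{BM} fail in general.

\subsection{Balanced hypergraphs}

A hypergraph $\mathcal H$ is \emph{balanced} if its incidence matrix has no square submatrix of odd order with exactly two ones in every row and every column. Deleting or repeating edges preserves this property. Let $K_{\mathcal H}$ be the cone generated by the incidence vectors of the edges, and let $P_{\mathcal H}$ be its truncation.

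We use two classical theorems on balanced hypergraphs. First, the fractional matching polytope is integral \cite{Berge72,FHO}. Hence $P_{\mathcal H}$ is integral, and its vertices are the incidence vectors of the sets covered by matchings. Second, the edges can be coloured with two colours so that every vertex of degree at least two meets both colours. This is Berge's bicolouring theorem \cite{Berge70,Berge72}, applied to the dual hypergraph.

\begin{theorem}[Collapse for balanced hypergraphs]\label{thm:balanced}
Every balanced hypergraph $\mathcal H$ satisfies $s(P_{\mathcal H})\le2$.
\end{theorem}

\begin{proof}
Take four matchings such that no vertex is covered by all of them. Their union, with repetitions, is a balanced hypergraph whose degree vector $x$ has entries at most $3$. Bicolour its edges. At each vertex, the two colour degrees are at most $2$ and differ by at most $1$. Bicolouring each colour class again splits it into two matchings. The degree vectors of the two colour classes are therefore halves of $x$ with sum $x$, and Theorem~\ref{thm:four}(b) applies.
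\end{proof}

Adding a private vertex to every edge preserves balancedness and allows arbitrary edge weights. We obtain the following statement.

\begin{corollary}
Let $\nu$ be the maximum weight of a matching in an edge-weighted balanced hypergraph. If $\ell\ge2$ matchings have total weight greater than $(\ell-1)\nu$, then there are two matchings of total weight greater than $\nu$ such that every vertex covered by both is covered by all the $\ell$ given matchings.
\end{corollary}

\begin{example}
The collapse need not reach $\OO$. The hypergraph with edges $\{0,1,2,3\}$, $\{0,1\}$, $\{0,2\}$, $\{0,3\}$ is balanced, and its cone is a copy of the box-integer cone $\Lambda_1$. Take $c=\one$ and $J=\{1,2,3\}$. A matching has at most one edge, so $\alpha=4$. Two edges that are disjoint on $J$ have total size $4$, so $J\in\B_2=\B_\infty$. The sum of the three small edges lies in $K^J$ and has value $6$. Thus $J\notin\OO$ by Lemma~\ref{lem:polar}(i).
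\end{example}

\begin{example}\label{ex:five}
The equality $\B_2\equiv\OO$ does not require the hypotheses of \cite{BM} even inside $2P$. Consider the edges
\[
F_0=\{a,b\},\quad F_1=\{a,1\},\quad F_2=\{a,b,1,2\},\quad F_3=\{a,b,2,3\},\quad F_4=\{b,3\}.
\]
Their incidence vectors are linearly independent. Any four of them form a TU matrix: in the order $F_1,\dots,F_4$, with $F_0$ replacing the missing edge if there is one, every vertex lies in consecutive edges. Since the full matrix has a row with four ones, the hypergraph is balanced.

Every proper face of its cone is generated by the columns of a TU matrix. Such a face is box-integer and its truncation has the IDP, by the Baum--Trotter theorem \cite{BT} (see \cite[Section~5.4]{BM}). By Remark~\ref{rem:BM}, it satisfies $\B_2\equiv\OO$. The only disjoint edges are $F_1$ and $F_4$, so every vertex of $P$ has at most four ones. Corollary~\ref{cor:faces} gives $\B_2\equiv\OO$ for the whole cone.

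However, $\frac12\sum_i\chi_{F_i}=(2,2,1,1,1)$ is an integer point of $2P$ outside $X+X$, because the members of $X$ are integer combinations of the edges. If a private vertex is added to $F_0$, the same argument still gives $\B_2\equiv\OO$. The half-sum then becomes a fractional vertex of $K\cap[0,(2,2,1,1,1,1)]$. In both cases \eqref{eq:claim} fails at the half-sum, so condition (a) of Theorem~\ref{thm:four} is not necessary either.
\end{example}

\subsection{Weighted fractional matchings}

Let $G=(V,A)$ be a loopless graph with vertex-edge incidence matrix $M$. On the ground set $E=V\cup A$, define
\[
K_G=\{(My,y):y\in\R_+^A\}.
\]
Its truncation is a copy of the fractional matching polytope of $G$, and is not integral if $G$ has an odd cycle. An objective $c$ gives the edge $f=ab$ the weight $w_f=c_a+c_b+c_f$. The dual constraints are $u\ge0$ and $u_a+u_b+u_f\ge w_f$. The proof below combines the usual median argument for two-variable constraints with Balinski's half-integrality argument \cite{Balinski}.

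\begin{theorem}[Collapse without integrality]\label{thm:fractional}
For every loopless graph $G$, the cone $K_G$ satisfies $\B_2\equiv\OO$.
\end{theorem}

\begin{proof}
Let $J\notin\OO$, and fix an optimal fractional matching $y^*$. Let $U$ be the set of restrictions to $V$ of the optimal dual solutions that vanish on $A\setminus J$. By complementary slackness, $U$ consists of the vectors $\pi\ge0$ that vanish at the vertices not saturated by $y^*$ and satisfy the following for every edge $f=ab$:
\begin{itemize}
\item if $f\in J$ and $y^*_f=1$, then $\pi_a+\pi_b\le w_f$;
\item otherwise $\pi_a+\pi_b\ge w_f$, with equality if $y^*_f>0$.
\end{itemize}
The coordinatewise median of three members of $U$ belongs to $U$. Indeed, for any $a$ and $b$, one of the three members is at most the median in both coordinates, and one is at least the median in both.

Since $J\notin\OO$, no member of $U$ vanishes on all of $V\setminus J$. Let $W$ be a minimal subset of $V\setminus J$ with this property. If $W$ had three distinct elements $a_1,a_2,a_3$, we could choose $\pi^i\in U$ vanishing on $W\setminus\{a_i\}$, and their median would vanish on $W$. Hence $|W|\le2$.

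Put $S=W\cup(A\setminus J)$. No optimal dual solution vanishes on $S$, so linear programming duality gives
\[
\max\{c^\top x:x\in K_G,\ x\le\one+\chi_S\}
=\min\{\one^\top u+u(S):u\ge0,\ u-c\in K_G^*\}>\alpha .
\]
Let $(My,y)$ be an extreme point attaining this maximum. Let $F$ be the set of edges on which $y$ is fractional, and let $V'$ be the set of their endpoints whose upper bound is tight. The $V'\times F$ submatrix of $M$ has independent columns, so $|F|\le|V'|$. Every vertex of $V'$ meets at least two edges of $F$. It follows that $F$ is a union of vertex-disjoint cycles with vertex set $V'$. These cycles are odd, by independence. The fractional parts of consecutive edges add up to $1$, so they all equal $1/2$.

Thus $y$ is a sum of \emph{pieces}: single edges of weight $1$, possibly repeated, and disjoint odd cycles of weight $1/2$. A piece contributes exactly $1$ to the degree of each of its vertices. So a vertex of $W$ lies in at most two pieces, and any other vertex lies in at most one. The intersection graph of the pieces has at most two edges and is therefore bipartite.

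Its two colour classes define fractional matchings of total weight greater than $\alpha$. A vertex in both supports belongs to $W$. An edge $f$ in both supports has $y_f\ge3/2$, so it belongs to $S$. Since $S\cap J=\emptyset$, this pair violates $J$.
\end{proof}

\subsection{Simplicial truncations}

For simplices, $s(P)$ is computed in \cite[Theorem~3.4]{BM}. The stronger equality $\B_2\equiv\OO$ has the following description.

\begin{theorem}[Two forbidden submatrices]\label{thm:simplex}
Suppose that $P=\conv\{0,r^1,\dots,r^m\}$ is a simplex, and let $N$ be the matrix with rows $r^1,\dots,r^m$. Then $\B_2\equiv\OO$ if and only if $N$ is a $0$-$1$ matrix that contains, up to permutations of rows and columns, neither of the submatrices
\[
N_1=\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix},\qquad
N_2=\begin{pmatrix}1&1&1\\1&0&0\\0&1&0\\0&0&1\end{pmatrix}.
\]
\end{theorem}

\begin{proof}
The rows are linearly independent, so their objective values can be prescribed freely. To prove necessity, we give in each case a set $J\in\B_2$ and a point of $K^J$ of value greater than $\alpha$. Rows that are not mentioned receive the value $0$.

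If $0<r^j_e<1$, give $r^j$ the value $1$ and take $J=\{e\}$. The only pair of vertices of total value above $\alpha=1$ is $(r^j,r^j)$, so $J\in\B_2$. The point $r^j/r^j_e\in K^J$ has value greater than $1$.

If $N_1$ occurs in the columns $J$, give its three rows the value $1$. Any two of them overlap in $J$, so $J\in\B_2$. Their half-sum lies in $K^J$ and has value $3/2>\alpha=1$.

If $N_2$ occurs in the columns $J$, give its rows the values $2,1,1,1$. A pair of total value above $\alpha=2$ consists of the first row and one of these four rows, so it overlaps in $J$. Thus $J\in\B_2$. The sum of the last three rows lies in $K^J$ and has value $3$.

For sufficiency, take $z^1,\dots,z^4\in X$. Call a partition of $\{1,2,3,4\}$ into two pairs \emph{bad} if, in some coordinate, both vectors of one pair equal $1$ and both vectors of the other equal $0$. Suppose that all three partitions are bad. The three witnessing coordinates select one edge from each perfect matching of the complete graph on $\{1,2,3,4\}$. These edges form a triangle or a star, which gives $N_1$ or $N_2$, respectively. So some partition is not bad. Its two pair sums differ by at most $1$ in every coordinate, and they are thus halves of $\sum_iz^i$ with average $\frac12\sum_iz^i$. Theorem~\ref{thm:four}(a) applies.
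\end{proof}

\begin{example}
Let $G$ consist of two disjoint $5$-cycles, and let $K$ be generated by the ten linearly independent vectors $(1,\chi_f)$, where $\chi_f$ is the incidence vector of the ends of an edge $f$. Then $P$ is an integral simplex. The all-ones column cannot occur in $N_1$ or $N_2$. In the other columns, $N_1$ would give a triangle of $G$ and $N_2$ an edge with three ends. Hence $\B_2\equiv\OO$.

Here both hypotheses of \cite{BM} fail. The half-sum of the generators of one cycle is a vertex of $K\cap[0,(3,\chi_C)]$, where $C$ is the vertex set of that cycle, and its first coordinate is $5/2$. The half-sum of all ten generators is an integer point of $5P$ that is not a sum of integer points of $P$.
\end{example}

\section{Concluding remarks}

For polyhedral cones, the equality $\B_\ell\equiv\OO$ is equivalent to the splitting of the blocked circuits at the vertices of $P$. Upper-box-integrality and the IDP together are one way of obtaining such splittings for $\ell=2$. Neither is necessary, and neither alone bounds the depth. The weaker equality $\B_\ell\equiv\B_\infty$ is governed by the exchange cones, and it holds with $\ell=2$ for all balanced hypergraphs.

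Our criteria are finite for polyhedral cones, but we do not claim that they can be tested in polynomial time, except for simplices given by their vertices. The complexity of deciding $\B_2\equiv\OO$ in general remains open. Theorem~\ref{thm:deep} leaves a gap between $\Omega(\sqrt{|E|})$ and $|E|-1$ for the largest depth of a box-integer cone. Finally, we do not know whether $\B_q\equiv\B_{q+1}$ always implies $\B_q\equiv\B_\infty$.

\end{document}
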